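\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1}\quad}
\newcommand{\pf}[1]{\smallskip\noindent{\it #1}\quad}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Zero Sets of Forms Proved by Successive Difference Substitution and a Substitution Matrix for Nondegenerate Rational Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
We ask which equality cases an inequality can have if it is proved by successive difference substitution. For Yao's column stochastic matrix $T_n$, the zeros in the standard simplex form a finite union of simplices defined by equations $x_i=x_j$, $x_i=0$, and of vertices of iterated barycentric subdivisions. The reason is that no barycentric subdivision after the first draws a new chord across the simplex. All such unions occur if and only if $n\le4$. For $n=5$ there is a dense set of vertices at which no nonzero provable form vanishes.

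We then give another substitution matrix $U_n$ of the same shape. Like $T_n$, it proves all positive definite forms and refutes all false inequalities. In every dimension it also proves each nonnegative form whose zeros in the simplex are finite in number, rational and nondegenerate. This includes each copositive rational quadratic form with finitely many zeros in the simplex.

\medskip
\noindent{\bf Keywords:} successive difference substitution, equality case, barycentric subdivision, termination, copositive form

\noindent{\bf MSC:} 68W30, 26D05, 52B11

\section{Introduction}

Successive difference substitution (SDS) was introduced by Yang [1] to prove polynomial inequalities on $\R^n_+$. One orders the variables in all $n!$ ways, takes consecutive differences as new variables, and repeats until no negative coefficient is left. The substitution can be weighted. For $q_1,\dots,q_n>0$ put
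\begin{equation}
K(q_1,\dots,q_n)=\begin{bmatrix}q_1&q_2&\cdots&q_n\\0&q_2&\cdots&q_n\\ \vdots&\ddots&\ddots&\vdots\\0&\cdots&0&q_n\end{bmatrix},
\qquad
\begin{aligned}
A_n&=K(1,1,\dots,1),\\
T_n&=K(1,\tfrac12,\dots,\tfrac1n),\\
U_n&=K(1,1,\tfrac12,\dots,\tfrac1{n-1}).
\end{aligned}
\end{equation}
Yang used $A_n$. Yao [2] noted that $A_n$ can fail on a positive definite form, and proved that $T_n$, which performs barycentric subdivision, never does. Hou and Xu [3] extended this to other subdivisions whose mesh tends to zero.

Most inequalities of interest have equality cases, and much less is known about these. Hou, Xu and Shao [4] studied the action of $A_n$ on rational flats and gave a sufficient condition for non-termination. Xu and Yao [5] gave a necessary condition for termination in terms of the monomials of the form. Sloth [6] found a quartic with a single zero for which no subdivision gives nonnegative coefficients. For P\'olya's method the matter is settled [7], and the possible zero sets are the unions of faces of the simplex. The comparison table of [2] records that SDS, unlike P\'olya's method, applies to some forms with interior zeros. We ask: {\it which zero sets can it handle, and is $T_n$ the right matrix for them?}

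Let $n\ge2$, $[n]=\{1,\dots,n\}$, $s(x)=x_1+\dots+x_n$ and $\Delta_n=\{x\in\R^n_+:s(x)=1\}$. For $\emptyset\ne S\subset[n]$ let $1_S$ be the indicator vector and $p_S=1_S/|S|$. A {\it diagonal simplex} is a simplex $[p_{S_1},\dots,p_{S_k}]$ with $S_1,\dots,S_k$ pairwise disjoint. Equivalently, it is a nonempty subset of $\Delta_n$ defined by equations $x_i=x_j$ and $x_i=0$. Write $\sd^m\Delta_n$ for the $m$-th barycentric subdivision. Each diagonal simplex is a union of simplices of $\sd^1\Delta_n$. Our starting point is that later subdivisions add no other flat of positive dimension.

\stm{Main Lemma.}{\it Let $L\subset\R^n$ be a linear subspace such that $Q=L\cap\Delta_n$ has dimension at least $1$. If $Q$ is a union of simplices of $\sd^m\Delta_n$ for some $m$, then $Q$ is a diagonal simplex.}

\stm{Definition 1.1.}{\it Let $K$ be a matrix as in {\rm(1)}. A frame of level $m$ is a product $B=P_1KP_2K\cdots P_mK$, where the $P_i$ are permutation matrices. A real form $f$ is $K$-provable if, for some $m$, the form $f(BX)$ has nonnegative coefficients for every frame $B$ of level $m$. It is $K$-refutable if $f(B(1,\dots,1)^T)<0$ for some frame $B$.}

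\medskip
These are the positive and the negative termination of [2]. As there, PSD means $f\ge0$ on $\Delta_n$ and PD means $f>0$ on $\Delta_n$. Put $Z(f)=\{x\in\Delta_n:f(x)=0\}$. We call a zero $z\in Z(f)$ {\it nondegenerate} if $f(x)\ge c|x-z|^2$ for some $c>0$ and all $x\in\Delta_n$ near $z$. Let $V_n$ be the set of vertices of all the $\sd^m\Delta_n$. Let $W_n\subset V_n$ be the set of barycenters of their $(n-1)$-dimensional simplices.

Our main results are the following.

\stm{Theorem 1.}{\it $1^\circ$ If $f$ is $T_n$-provable, then $Z(f)$ is the union of finitely many diagonal simplices and a finite subset of $V_n$.

$2^\circ$ For $n\le4$, every such union is the zero set of a $T_n$-provable form. For arbitrary $n$ this holds whenever the finite subset lies in $W_n$.

$3^\circ$ There is a subset of $V_5$, dense in $\Delta_5$, on which no nonzero $T_5$-provable form has a zero. The converse of $1^\circ$ fails for every $n\ge5$.}

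\stm{Theorem 2.}{\it $1^\circ$ Every PD form is $U_n$-provable, and every form that is not PSD is $U_n$-refutable.

$2^\circ$ Let $f$ be PSD with finitely many zeros in $\Delta_n$, all nondegenerate. Then $f$ is $U_n$-provable iff these zeros are rational.

$3^\circ$ Every PSD quadratic form with rational coefficients and finitely many zeros in $\Delta_n$ is $U_n$-provable.}

\medskip
Thus one fixed matrix handles all nondegenerate rational zeros without being told where they are. Part $2^\circ$ is an analogue for SDS of the theorems of Marshall [8] and Nie [9] on sums of squares. Its hypotheses are needed. No rational matrix can handle an isolated irrational zero (Lemma 3.1). Sloth's example shows that nondegeneracy cannot be omitted. For $n\ge3$, no rational weights allow the finiteness in $3^\circ$ to be omitted (Proposition 4.5).

Section 2 proves the Main Lemma and Section 3 collects the local tools. The theorems are proved in Section 4. Section 5 compares the methods and gives examples.

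\section{Chords of the Simplex and the Proof of the Main Lemma}

\subsection{Chords}

A {\it chord} of a simplex in $\Delta_n$ is a one-dimensional intersection of it with a linear subspace. A set is {\it resolved at level $m$} if it is a union of simplices of the $m$-th barycentric subdivision. The intersection of two such sets is again resolved at level $m$.

The simplices of $\sd^1\Delta_n$ correspond to the chains $\mathcal A$ of nonempty subsets of $[n]$. The barycenter
$$b(\mathcal A)=\frac1{|\mathcal A|}\sum_{S\in\mathcal A}p_S$$
determines $\mathcal A$, and all its coordinates are positive iff $[n]\in\mathcal A$.

\stm{Lemma 2.1.}{\it Let $\mathcal A,\mathcal B,\mathcal C$ be nonempty chains with $[n]\in\mathcal C$. Suppose that $\mathcal A$ and $\mathcal B$ are disjoint from $\mathcal C$, and that $\mathcal A\cup\mathcal C$ and $\mathcal B\cup\mathcal C$ are chains. If $b(\mathcal C)$ lies strictly between $b(\mathcal A)$ and $b(\mathcal B)$, then $\mathcal A=\{S\}$ and $\mathcal B=\{[n]\setminus S\}$ for some $S$.}

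\pf{Proof.} There are $\alpha,\beta>0$ with
\begin{equation}
\alpha\sum_{S\in\mathcal A}p_S+\beta\sum_{S\in\mathcal B}p_S=\sum_{S\in\mathcal C}p_S.
\end{equation}
Write $\mathcal C$ as $C_1\subsetneq\dots\subsetneq C_k=[n]$, and put $C_0=\emptyset$ and $c_j=|C_j|$. Let $\mathcal A_j$ and $\mathcal B_j$ consist of the members of $\mathcal A$ and $\mathcal B$ strictly between $C_{j-1}$ and $C_j$. Each member belongs to exactly one index $j$.

Restrict (2) to the coordinates in $D_j=C_j\setminus C_{j-1}$. All terms other than those from $\mathcal A_j$ and $\mathcal B_j$ are constant there. So the two functions
$$\alpha\sum_{S\in\mathcal A_j}p_S,\qquad \beta\sum_{S'\in\mathcal B_j}p_{S'}$$
have a constant sum on $D_j$. The proper nonempty upper level sets of the first are the sets $S\cap D_j$, and its jump at $S\cap D_j$ is $\alpha/|S|$. The second must have the complementary upper level sets, with the same jumps. Hence there is a bijection $S\mapsto S'$ from $\mathcal A_j$ to $\mathcal B_j$ with
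$$1_S+1_{S'}=1_{C_{j-1}}+1_{C_j},\qquad \frac{\alpha}{|S|}=\frac{\beta}{|S'|}=\frac{\alpha+\beta}{c_{j-1}+c_j}.$$
This fixes $|S|$, so $\varepsilon_j=|\mathcal A_j|$ is $0$ or $1$. Now (2) reads
$$(\alpha+\beta)\sum_{j=1}^k\varepsilon_j\frac{1_{C_{j-1}}+1_{C_j}}{c_{j-1}+c_j}=\sum_{j=1}^k\frac{1_{C_j}}{c_j}.$$
If $k\ge2$, the coefficients of $1_{C_k}$ and $1_{C_1}$ give
$$\frac1{\alpha+\beta}=\varepsilon_k\frac{c_k}{c_{k-1}+c_k}=\varepsilon_1+\varepsilon_2\frac{c_1}{c_1+c_2}.$$
The middle expression is positive, so it lies strictly between $\frac12$ and $1$. The last is either less than $\frac12$ or at least $1$. This contradiction shows that $k=1$. Then $\varepsilon_1=1$, and the lemma follows.\eop

\stm{Lemma 2.2.}{\it A chord $Q$ of $\Delta_n$ that is resolved at some level $m$ equals $[p_S,p_{S'}]$ with $S\cap S'=\emptyset$.}

\pf{Proof.} We use induction on $m$, for all $n$ at once. For $m=0$, $Q$ is an edge. Let $m\ge1$, and replace $\Delta_n$ by its smallest face containing $Q$. Then a point of $Q$ has a zero coordinate iff it is an endpoint of $Q$.

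The complex $\sd^1\Delta_n$ cuts $Q$ into consecutive segments. Each is a chord of a simplex $C$ of $\sd^1\Delta_n$, meets the relative interior of $C$, and is resolved at level $m-1$ in $C$. By induction it is $[b(\mathcal A),b(\mathcal C)]$, where the chain of $C$ is the disjoint union of $\mathcal A$ and $\mathcal C$. This chain contains $[n]$. Thus exactly one end of each segment is an endpoint of $Q$. So there are exactly two segments, $[b(\mathcal A),b(\mathcal C)]$ and $[b(\mathcal C),b(\mathcal B)]$, with $[n]\in\mathcal C$. Lemma 2.1 applies.\eop

\subsection{Proof of the Main Lemma}

Each edge of the polytope $Q$ is the intersection of $Q$ with a face of $\Delta_n$, and so is a resolved chord. By Lemma 2.2, each vertex of $Q$ has the form $p_S$, and its neighbours vanish on $S$. A vertex and its neighbours span the affine hull of $Q$. Hence the coordinates of any point of $Q$ are constant on $S$.

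If $p_S$ and $p_{S'}$ are vertices with $S\cap S'\ne\emptyset$, this gives $S\subset S'$, and by symmetry $S=S'$. So distinct vertices have disjoint supports.\eop

\section{Preliminary Notions on Frames and Branches}

In this section the weights are arbitrary, and may change from round to round. A {\it child} of a frame $B$ is obtained by listing its columns in some order $g_1,\dots,g_n$ and forming
\begin{equation}
g_i'=q_i(g_1+\dots+g_i).
\end{equation}
The point $\sum x_ig_i$ then has the coordinates
\begin{equation}
x_i'=(x_i-x_{i+1})/q_i,\qquad\text{where } x_{n+1}=0.
\end{equation}
The {\it cell} of $B$ is the simplex with vertices $g_i/s(g_i)$. By (3) and (4) it is the union of the cells of its children. For $T_n$, the cells of level $m$ are the maximal simplices of $\sd^m\Delta_n$ [2].

We say that $f$ is {\it trivially positive} on $B$, or on its cell, if $f(BX)$ has nonnegative coefficients. Let $d=\deg f$, and let $F$ be the symmetric $d$-linear form with $F(x,\dots,x)=f(x)$. The condition says that $F(u_1,\dots,u_d)\ge0$ for all vertices $u_1,\dots,u_d$ of the cell, repetitions allowed. It passes to children, to products, and to sums of forms of equal degree.

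A {\it branch} is an infinite sequence of frames that starts at the identity, each frame being a child of the one before. By K\"onig's lemma, $f$ is provable iff it is eventually trivially positive on every branch.

\stm{Lemma 3.1.}{\it If $f$ is trivially positive on a cell, then its zeros in that cell form a union of faces, and $f$ vanishes on the linear span of each of these faces.}

\pf{Proof.} If $y\ge0$ and $f(By)=0$, then every monomial in the variables of the support of $y$ has coefficient $0$ in $f(BX)$.\eop

\stm{Lemma 3.2.}{\it Let $g_1,\dots,g_k$ be vectors and $\lambda$ a linear functional with $w_i=\lambda(g_i)>0$. Under the step {\rm(3)}, the convex hull of the points $g_i/\lambda(g_i)$ is replaced by a subset, and its diameter is multiplied by at most $1-w_1/(w_1+\dots+w_k)$.}

\pf{Proof.} Each new point is a convex combination of the old ones in which $g_1/w_1$ has weight at least $w_1/\sum w_i$. So the new points lie in a homothetic copy of the old hull, with center $g_1/w_1$ and the stated ratio.\eop

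A branch {\it converges to $z$} if its cells shrink to the point $z$. Taking $\lambda=s$ shows that all branches of $T_n$ converge. Call a branch converging to $z$ {\it sharp} if $z$ is eventually a vertex of its cells and the unit vectors of the $n-1$ edges at $z$ have a common limit.

Suppose that a branch converges to $z$, and that $z$ is a vertex at some level $m_0$. Being an extreme point, $z$ remains a vertex. In (3) only $g_1'$ is proportional to an old column, so $g_1\in\R z$ in all later steps. The vectors $r_i=g_i-s(g_i)z$, $i\ge2$, are positive multiples of the edge vectors at $z$, and they obey
\begin{equation}
r_i'=q_i(r_2+\dots+r_i),\qquad 2\le i\le n.
\end{equation}
Choose $\lambda$ with all $\lambda(r_i)=1$ at level $m_0$. By Lemma 3.2, {\it the branch is sharp if the ratios $\lambda(r_i)/\lambda(r_j)$ stay bounded}.

Part $1^\circ$ of the next lemma is the argument of [2, 3].

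\stm{Lemma 3.3.}{\it Let a branch converge to $z$. The form $f$ is eventually trivially positive on it in each of the following cases.

$1^\circ$ $f(z)>0$.

$2^\circ$ The branch is sharp, $f$ is PSD, and $z$ is a nondegenerate zero of $f$.}

\pf{Proof.} $1^\circ$ All the values $F(u_1,\dots,u_d)$ tend to $f(z)$.

$2^\circ$ The linear case is trivial, so let $d\ge2$. Put $J=\{j:\partial_jf(z)\ne0\}$. Since $z$ minimizes $f$ on $\R^n_+$, we have $z_j=0$ and $\partial_jf(z)>0$ for $j\in J$. Write $f=f_0+\sum_{j\in J}x_jf_j$, where the $f_j$ are forms and $f_0$ is free of the variables in $J$. Then $f_j(z)=\partial_jf(z)>0$, and
$$f=h+\sum_{j\in J}x_j(f_j-s^{d-2}x_j),\qquad h=f_0+s^{d-2}\sum_{j\in J}x_j^2 .$$
Each factor in parentheses is positive at $z$. By $1^\circ$ it suffices to treat $h$.

We have $h(z)=0$ and $\nabla h(z)=0$. For $x\in\Delta_n$ near $z$, obtain $\tilde x\in\Delta_n$ by setting the coordinates in $J$ to zero and rescaling. Then
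$$f_0(x)\ge\tfrac12f(\tilde x)\ge\tfrac c2|\tilde x-z|^2,\qquad |x-\tilde x|^2=O\Big(\sum_{j\in J}x_j^2\Big).$$
So $h(x)\ge c'|x-z|^2$ with $c'>0$. Expand $h(z+r)=h_2(r)+\dots+h_d(r)$ in homogeneous parts. It follows that $h_2\ge c'$ on the unit vectors of all edges at $z$. Hence $h_2(\xi)\ge c'$ for their common limit $\xi$.

Let a cell of the branch have vertices $z,z+a_2,\dots,z+a_n$. Put $t=\sum_{i\ge2}|a_i|X_i$, $\epsilon=\max|a_i|$ and $s=s(X)$. Up to a positive scaling of the variables, the substituted form is
$$h\Big(sz+\sum X_ia_i\Big)=\sum_{j=2}^d s^{d-j}h_j\Big(\sum X_ia_i\Big).$$
Let $\succeq$ denote comparison coefficient by coefficient. Since all $a_i/|a_i|$ tend to $\xi$, eventually $h_2(\sum X_ia_i)\succeq\frac12c't^2$. For $j\ge3$ there is a constant $C$, depending only on $h$ and $z$, such that
$$h_j\Big(\sum X_ia_i\Big)\succeq-Ct^j\succeq-C\epsilon^{j-2}t^2s^{j-2}.$$
The substituted form is therefore $\succeq(\frac12c'-O(\epsilon))t^2s^{d-2}$, and $\epsilon\to0$.\eop

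\section{Proof of the Main Results}

\subsection{Proof of $1^\circ$ and $2^\circ$ in Theorem 1}

\pf{Proof of $1^\circ$.} By Lemma 3.1, $Z(f)$ is a union of simplices of some $\sd^m\Delta_n$. Let $\mathcal L$ be the finite set of their linear spans. By the same lemma, $Z(f)$ is the union of the sets $Q=L\cap\Delta_n$ with $L$ maximal in $\mathcal L$.

Fix such an $L$. The subspaces $L\cap L'$, with $L'\in\mathcal L\setminus\{L\}$, are proper in $L$. Since $Q$ is convex and spans $L$, the points of $Q$ outside them are dense in $Q$. Each of these points lies in one of our simplices whose span is $L$. Hence $Q$ is the union of those simplices. If $\dim Q=0$, then $Q$ is a vertex. Otherwise it is diagonal by the Main Lemma.\eop

\pf{Proof of $2^\circ$.} Products of provable forms are provable, and $Z(s)=\emptyset$. So it suffices to realize one simplex or one point.

A diagonal simplex is the zero set of a sum of squares $(x_i-x_j)^2$ and $x_i^2$, the empty sum giving $\Delta_n$. These squares are trivially positive at level $1$.

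Let $z\in W_n$ be the barycenter of the cell of $B$. Put $y=B^{-1}x$ and $f=\sum_{i<j}(y_i-y_j)^2$, so that $Z(f)=\{z\}$. A branch converging to $z$ passes through this cell, and $f$ is trivially positive on its children. Lemma 3.3 $1^\circ$ covers all other branches.

Finally let $n\le4$, $z\in V_n$ and $f=|x-s(x)z|^2$. By Lemma 3.3 it suffices to show that each branch converging to $z$ is sharp. The point $z$ is eventually a vertex of its cells, so we need only bound the ratios of the numbers $\lambda(r_i)$. For $n=2$ there is nothing to prove. For $n=3$, (5) sends them from $(a,b)$ to $(\frac a2,\frac{a+b}3)$, and their ratio stays in $[\frac12,2]$. For $n=4$ the step is
$$(a,b,c)\mapsto(a',b',c')=\Big(\frac a2,\ \frac{a+b}3,\ \frac{a+b+c}4\Big).$$
We claim that it preserves the following condition, which holds initially: $2w_1+w_2\le22w_3$ for every ordering $w_1,w_2,w_3$ of the three numbers. Indeed,
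\begin{align*}
2b'+c'&\le\tfrac{11}{12}a+\tfrac{11}{24}(2b+c)\le11a=22a',\\
2c'+b'&=\tfrac56a+\tfrac7{18}(2b+c)+\tfrac1{18}(2c+b)\le11a=22a'.
\end{align*}
Also $c\le11b$ gives $c'\le9b'$, and clearly $a'\le\frac32b'$ and $a',b'\le2c'$. These imply the other four inequalities. So all ratios are at most $11$.\eop

\subsection{Proof of $3^\circ$ in Theorem 1}

Let $n=5$. The proof combines two facts. Adjacent cells can be strongly sheared against each other, and the angles at a vertex need not tend to zero.

A {\it wall} is an ordered tetrahedron $(v_1,\dots,v_4)$ that is a common facet of two cells of one level. Let $v$ be its barycenter, and let $a,a'$ be the remaining vertices of the two cells. These cells have equal volumes, so
$$\tfrac12(a+a')=\mu_1v_1+\dots+\mu_4v_4$$
for some $\mu\in\R^4$, which we call the {\it shear}. After any reordering of the $v_i$, and of the $\mu_i$ with them, the tetrahedron
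$$\Big(v_1,\ \frac{v_1+v_2}2,\ \frac{v_1+v_2+v_3}3,\ v\Big)$$
is a wall of the next level. The remaining vertices of its cells are $(4v+a)/5$ and $(4v+a')/5$. By (4) its shear is
\begin{equation}
\mu'=\tfrac15\big(\mu_1-\mu_2,\ 2(\mu_2-\mu_3),\ 3(\mu_3-\mu_4),\ 4\mu_4+4\big).
\end{equation}

\stm{Lemma 4.1.}{\it For every cell there is a sequence of walls whose barycenters are interior to that cell and whose shears are
$$\tfrac15(1,6,-18,16)-t(1,1,-3,1)+\eta,\qquad t\to+\infty,\quad\eta\to0 .$$}

\pf{Proof.} In the coordinates of the cell, start with the wall $(p_{[2]},p_{[3]},p_{[4]},p_{[5]})$. Its shear is $(1,0,0,0)$, and its relative interior is interior to the cell. We apply (6) in three stages.

First apply it $k$ times, each time after exchanging $v_3$ and $v_4$. This iterates an affine map whose linear part is block triangular. Its eigenvalues are $\frac15$, $\frac25$ and, on the last two coordinates, $(-3\pm\sqrt{57})/10$. One of them, $\theta=-(3+\sqrt{57})/10$, is less than $-1$. The others have modulus less than $1$. The fixed point has last coordinates $(\frac37,\frac87)$. So the initial deviation in these coordinates is a nonzero rational vector, which cannot be an eigenvector of their block. The shear therefore becomes $\theta^k\xi+O(1)$, where $\xi$ is an eigenvector for $\theta$ with $(\xi_3,\xi_4)\ne0$. Since $4\xi_3=5\theta\xi_4$, we have $\xi_4\ne0$.

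Next apply (6) $j$ times without reordering. The eigenvalues are now $\frac15,\frac25,\frac35,\frac45$. The last has the eigenvector $\omega=(-1,3,-3,1)$, and the other eigenvectors have fourth coordinate $0$. The fixed point is $(0,1,-3,3)+\omega$. So the shear becomes
$$(0,1,-3,3)+c\,\omega+O\big(|\theta|^k(\tfrac35)^j\big),\qquad c=(\tfrac45)^j\theta^k\xi_4+O(1).$$
Choose $j$ with $1\le|\theta|^k(\frac7{10})^j\le\frac{10}7$, and let $k\to\infty$ with the parity for which $\theta^k\xi_4<0$. Then $c\to-\infty$ and the error in the shear tends to $0$.

Finally exchange $v_1$ and $v_2$ and apply (6) once. The result is
$$\tfrac15(1,6,-18,16)+\tfrac45c\,(1,1,-3,1)+o(1),$$
as required.\eop

The next lemma resembles the non-convergence of $A_n$ [4], which Nogueira [10] studied for $n=3$ in the form of Poincar\'e's continued fraction algorithm. Here it occurs among the edge directions of $T_5$.

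\stm{Lemma 4.2.}{\it There are $y_0,y_1,y_2,y_3>0$, with $y_3<y_1$, that have the following property. Let a cell have vertices $v,v+r_0,\dots,v+r_3$. For every $k$, some cell $k$ levels below it has $v$ and $v+2^{-k}r_0$ as vertices, and $\sum y_ir_i$ is a positive combination of its edge vectors at $v$.}

\pf{Proof.} By (5), the columns of $(r_0,r_1,r_2,r_3)M$ are the edge vectors at $v$ of a child, where
$$M=\begin{bmatrix}1/2&1/5&1/4&1/3\\0&1/5&1/4&1/3\\0&1/5&1/4&0\\0&1/5&0&0\end{bmatrix}.$$
The lower $3\times3$ block $H$ is irreducible. Let $\rho$ be its Perron root and $(y_1,y_2,y_3)^T$ a positive eigenvector. From $(3,3,2)H=(\frac85,\frac32,1)$ we get $\rho>\frac12$. Hence $y_3=y_1/(5\rho)<y_1$, and $y_0=\rho y_1/(\rho-\frac12)$ is positive. The vector $y=(y_0,\dots,y_3)^T$ satisfies $My=\rho y$, so $y=\rho^{-k}M^ky$. The cell with edge vectors $(r_0,\dots,r_3)M^k$ has the required properties.\eop

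\pf{Proof of $3^\circ$.} Fix any cell of level at least $1$. Take a wall from Lemma 4.1, with $t$ so large and $\eta$ so small that
\begin{equation}
y_0+y_1+y_2+\tfrac{y_3}5\big(\tfrac{77}5-12t+3\|\eta\|_1\big)<0,\qquad
-y_1+y_3+\tfrac35y_3\|\eta\|_1<0 .
\end{equation}
Its barycenter $v$ lies in $V_5$. Put $u=\frac13(v_1+v_2+v_4)-v$. Let $f$ be $T_5$-provable, of degree $d\ge1$, with $f(v)=0$. We claim that $f$ vanishes on the line $v+\R u$.

Suppose not. Then there is a least $k\le d-1$ for which the linear functional
$$\varphi(x)=F(\underbrace{v,\dots,v}_{d-1-k},\underbrace{u,\dots,u}_{k},x)$$
is nonzero. We have $\varphi(v)=0$, by $f(v)=0$ if $k=0$ and by minimality otherwise. Suppose that $f$ is trivially positive on a cell having $v$ and $v+\epsilon u$ as vertices, where $\epsilon>0$. For any vertex $x$ of that cell, minimality gives
$$\epsilon^k\varphi(x)=F(\underbrace{v,\dots,v}_{d-1-k},\underbrace{v+\epsilon u,\dots,v+\epsilon u}_{k},x)\ge0 .$$
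So $\varphi$ is nonnegative on the edge vectors at $v$ of every sufficiently deep cell of this kind.

For distinct $i,j\in\{1,2,4\}$ and $b\in\{a,a'\}$, the points
$$v,\quad v+u,\quad v_i,\quad \tfrac12(v_i+v_j),\quad \tfrac15(4v+b)$$
are the vertices of a cell. Lemma 4.2 now gives $\varphi(u)\ge0$ and
\begin{equation}
y_0\varphi(u)+y_1\varphi(v_i)+\tfrac{y_2}2\varphi(v_i+v_j)+\tfrac{y_3}5\varphi(b)\ge0 .
\end{equation}
Put $\alpha=\varphi(u)$ and $\varphi(v_l)=\alpha+\psi_l$ for $l=1,2,4$. Then $\psi_1+\psi_2+\psi_4=0$ and $\varphi(v_3)=-3\alpha$. Let $\beta=-\min\psi_l\ge0$. All four numbers $|\varphi(v_l)|$ are at most $3(\alpha+\beta)$, and the formula for the shear gives
\begin{align*}
\tfrac12\varphi(a+a')&=\big(\tfrac{77}5-12t\big)\alpha-3\psi_1-2\psi_2+\sum_{l=1}^4\eta_l\varphi(v_l)\\
&\le\big(\tfrac{77}5-12t\big)\alpha+5\beta+3\|\eta\|_1(\alpha+\beta).
\end{align*}
Choose $i,j$ so that $\psi_i$ is the smallest of the $\psi_l$ and $\psi_j$ the next smallest. Then $\varphi(v_i)=\alpha-\beta$ and $\varphi(v_i+v_j)\le2\alpha$. Averaging (8) over $b=a,a'$ gives $c_1\alpha+c_2\beta\ge0$, where $c_1,c_2$ are the two negative numbers in (7). Hence $\alpha=\beta=0$, and $\varphi$ vanishes on the wall. Now (8) says that $\varphi(a),\varphi(a')\ge0$, while their sum is $0$. So $\varphi=0$. This contradiction proves the claim.

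Thus $Z(f)$ contains infinitely many points interior to a cell of level $1$. By $1^\circ$, one of them lies in a diagonal simplex contained in $Z(f)$. Its coordinates are positive and distinct, so that simplex is $\Delta_5$, and $f=0$. Since the cell was arbitrary, such vertices $v$ are dense.

For $n>5$, regard $\Delta_5$ as a face of $\Delta_n$. Each cell of $\sd^m\Delta_5$ is a face of a cell of $\sd^m\Delta_n$, so a $T_n$-provable form restricts to a $T_5$-provable form. If it vanishes at $v\in V_n$, it vanishes on the whole face. Hence $\{v\}$ is not its zero set.\eop

\subsection{Proof of Theorem 2}

\pf{Proof of $1^\circ$.} Follow a branch of $U_n$. The numbers $w_i=s(g_i)$ start at $1$ and obey
$$w_1'=w_1,\qquad w_i'=\frac{w_1+\dots+w_i}{i-1}\quad(i\ge2).$$
Therefore
\begin{equation}
\max w'\le\max w+w_1,\qquad \min w'\ge\max\{\min w,\ w_1/n\}.
\end{equation}
Let $c_k\ge1$ be the value of $w_1$ in the step leaving level $k$, and put $N_m=1+c_0+\dots+c_{m-1}$. At level $k$ we have $\max w\le N_k$. Also $c_k/N_k\ge\log(N_{k+1}/N_k)$. By Lemma 3.2, the cell of level $m$ has diameter at most
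$$\sqrt2\prod_{k<m}\Big(1-\frac{c_k}{nN_k}\Big)\le\sqrt2\,N_m^{-1/n}\le\sqrt2\,(m+1)^{-1/n}.$$
So all branches converge, and PD forms are provable by Lemma 3.3 $1^\circ$. If $f(z)<0$, then $f$ is negative on a sufficiently deep cell containing $z$, so $f$ is refutable.\eop

\pf{Proof of $2^\circ$.} If $f$ is provable and $Z(f)$ is finite, then by Lemma 3.1 its zeros are vertices of cells. These are rational.

For the converse, by Lemma 3.3 it suffices to show that a branch converging to a rational point $z$ is sharp. Choose a positive integer $N$ with $Nz$ integral, and follow the coordinates $x$ of $Nz$ in the frames of the branch. They are nonnegative. So by (4), the order used in each step has $x_1\ge\dots\ge x_n$, and
$$x_1'=x_1-x_2,\qquad x_i'=(i-1)(x_i-x_{i+1})\quad(i\ge2).$$
The coordinates remain integers, and $s(x')=s(x)-x_2$. As in Euclid's algorithm (compare [4] for $A_n$), we must eventually have $x_2=0$. Then $z$ is a vertex.

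From then on, (5) reads $r_i'=(r_2+\dots+r_i)/(i-1)$. In other words, $U_n$ acts on the edges at a vertex by the barycentric matrix $T_{n-1}$. All the $\lambda(r_i)$ stay equal to $1$, so the branch is sharp.\eop

\pf{Proof of $3^\circ$.} Let $z\in Z(f)$ have support $S$. The rational linear equations
$$s(x)=1,\qquad x_j=0\ \ (j\notin S),\qquad \partial_if(x)=0\ \ (i\in S)$$
hold at $z$, and they imply $f(x)=0$ by Euler's identity. Their solutions near $z$ lie in $\Delta_n$. So $z$ is the only solution, and it is rational.

If $z$ were degenerate, there would be $r_k\to0$ with $z+r_k\in\Delta_n$, $r_k/|r_k|\to\xi$ and
$$f(z+r_k)=2F(z,r_k)+f(r_k)=o(|r_k|^2).$$
Since $F(z,r_k)\ge0$, this forces $F(z,\xi)=0$ and $f(\xi)\le0$. Then $z+t\xi\in Z(f)$ for all small $t>0$, which is impossible. So $2^\circ$ applies.\eop

\subsection{A corollary and further considerations}

Note that the square of a linear form $\ell$ is trivially positive on a frame iff the values $\ell(g_i)$ do not take both signs.

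\stm{Corollary 4.3.}{\it Let $n\ge3$, and let the linear form $\ell$ have coefficients of both signs. Then $\ell^2$ is $T_n$-provable iff $\ell$ is a multiple of some $x_i-x_j$.}

\pf{Proof.} The set $Z(\ell^2)$ has dimension $n-2\ge1$. If $\ell^2$ is provable, this set contains a diagonal simplex of that dimension, which cannot be a facet of $\Delta_n$. So that simplex is defined by one equation $x_i=x_j$. The converse is clear.\eop

The algorithm NEWTSDS of [2] runs unchanged with $U_n$ in place of $T_n$. The price is a slower decay of the mesh. Mixing the two matrices removes it.

\stm{Proposition 4.4.}{\it Use $T_n$ in every $(n+1)$-th round and $U_n$ in the others. Then Theorem 2 holds for this scheme, and the cell diameters decrease geometrically.}

\pf{Proof.} For $k$ positive numbers put $\kappa=\max w/\min w$. Replacing them by the averages $(w_1+\dots+w_i)/i$ does not lower the minimum, and multiplies $\max w-\min w$ by at most $1-\frac1k$. So it multiplies $\kappa-1$ by at most $1-\frac1k$.

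For the $n$ numbers $s(g_i)$, a round of $T_n$ is such an averaging. A round of $U_n$ adds at most $n$ to $\kappa$, by (9). Hence $\kappa$ is bounded in terms of $n$, and Lemma 3.2 gives geometric decay.

A round of $T_n$ preserves the integrality and the sum of the coordinates (4). So a rational limit point still becomes a vertex. For the $n-1$ numbers $\lambda(r_i)$, a round of $U_n$ is an averaging. A round of $T_n$ is an averaging followed by multiplication by the factors $\frac{i-1}i\in[\frac12,1)$, so it at most doubles $\kappa$. Since $(1-\frac1{n-1})^n<\frac12$, this $\kappa$ is bounded too, and the branch is sharp. The rest of the proof is unchanged.\eop

\stm{Proposition 4.5.}{\it Let $n\ge3$, and let $K$ have any positive rational weights. Then the square of some rational linear form is not $K$-provable.}

\pf{Proof.} We find a branch on which the values of $\ell$ always take both signs. If $q_1=q_2=q_3$, the values $(-1,2,1)$ on the first three columns become $q_1(-1,1,2)$. This can be repeated forever.

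Otherwise $t=q_{i+1}/q_i\ne1$ for $i=1$ or $i=2$. Let $\ell$ vanish on the first $i-1$ columns and take values $a,b$ of opposite signs on the next two. The zeros can be kept, while the pair becomes $(a,t(a+b))$ or $(b,t(a+b))$ at our choice, up to a positive factor. If $t>1$, the pair $(1-t,t)$ is reproduced.

If $t<1$, take a prime $p$ dividing the denominator of $t$, and start from $(1,-p)$. When $a$ and $b$ have different $p$-adic orders, $a+b\ne0$, so one of the two choices again has opposite signs. The order of $t(a+b)$ is less than the orders of both $a$ and $b$, so the new orders differ too.\eop

For $n\ge5$ we have not determined which points of $V_n\setminus W_n$ can be isolated zeros for $T_n$. Nor have we classified the zero sets of positive dimension for $A_n$ and $U_n$.

\section{Comparison with P\'olya's Theorem and Examples}

P\'olya's method looks for an $N$ such that $s^Nf$ has nonnegative coefficients. By his theorem it succeeds for PD forms. By Lemma 3.1 it can succeed only if $Z(f)$ is a union of faces of $\Delta_n$. Table 1 compares the methods for unrestricted $n$. The entries for $A_n$ come from [2, 11], and the first two for $T_n$ from [2].

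\begin{center}
{\bf Table 1}\\[1mm]
{\small
\begin{tabular}{|l|c|c|c|c|}\hline
Forms decided&P\'olya&$A_n$&$T_n$&$U_n$\\ \hline
PD&all&not all&all&all\\ \hline
not PSD&none&all&all&all\\ \hline
PSD, all zeros rational and nondegenerate&not all&not all&not all&all\\ \hline
\end{tabular}}
\end{center}

\stm{Example 1.} (An unused variable) The binary form $(x_1-3x_2)^2$ is proved by $T_2$ in two rounds. By Corollary 4.3, the same expression regarded as a ternary form is never proved by $T_3$. Neither is $(x_1+x_2-x_3)^2$, which $A_3$ proves in two rounds.

\stm{Example 2.} (One rational zero) Let $f=(x_1-3x_3)^2+(x_2-2x_3)^2$, so that $Z(f)=\{(3,2,1)/6\}$. For $T_3$, the map (4) sends $(3,2,1)$ to $(1,2,3)$. So this point is interior to a cell at every level, and $f$ is not $T_3$-provable. For $U_3$, sorting and applying (4) gives
$$(3,2,1)\to(1,1,2)\to(1,0,2)\to(1,1,0)\to(0,1,0).$$
The zero becomes a vertex in four rounds, and $f$ is $U_3$-provable by Theorem 2.

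\stm{Example 3.} (Motzkin--Straus) Let $G$ be a graph on $[n]$ with adjacency matrix $A_G$ and stability number $\alpha\ge2$. The form
$$f_G=\alpha\,x^T(I+A_G)x-s(x)^2$$
is PSD [12]. An edge is {\it critical} if deleting it increases $\alpha$. We show that {\it $f_G$ is $T_n$-provable iff $G$ has no critical edge}.

If $ij$ is critical, there is a set $S$ of size $\alpha-1$, avoiding $i$ and $j$, such that $S\cup\{i\}$ and $S\cup\{j\}$ are stable. Then $f_G$ vanishes on the segment $[p_{S\cup\{i\}},p_{S\cup\{j\}}]$. At all but finitely many of its points, $x_i$ is nonzero and differs from every other coordinate. A diagonal simplex containing such a point contains $p_{\{i\}}$. But $f_G(p_{\{i\}})=\alpha-1>0$. By Theorem 1, $f_G$ is not provable.

Suppose that no edge is critical. Laurent and Vargas [13] show that the zeros of $f_G$ are then the points $p_S$ with $S$ a maximum stable set, and that each $j\notin S$ has $d_j\ge2$ neighbours in $S$. For such an $S$ we can write
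$$f_G=\sum_{i,k\in S,\ i<k}(x_i-x_k)^2+\sum_{j\notin S}x_jf_j,$$
with linear forms $f_j$ satisfying $f_j(p_S)=2(d_j-1)>0$. The first sum is trivially positive at level $1$. Apply Lemma 3.3 $1^\circ$ to the $f_j$ on the branches converging to $p_S$, and to $f_G$ on the branches whose limit is not a zero. This shows that $f_G$ is provable.

\end{document}
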